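# Multi-piece tilting and convex hulls for separable concave constraints with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Lim, Linderoth and Luedtke found the convex hull of a set with one indicator variable, one concave constraint and two linear inequalities, and used it to "tilt" mixed-integer linear cuts. We extend their theorem to any number of linear inequalities. For uncapacitated lot-sizing with positive demands and continuous concave costs, we show that the tilts of nonnegative combinations of $(\ell,S)$ inequalities, with the bounds and secant inequalities, give the convex hull in the original variables. For non-affine costs, we also give explicit scaling factors that measure the distance from the earlier tilted $(\ell,S)$ relaxation to this hull. The factors are best possible in every period except possibly the first and last. They are below 2 for quadratic costs and can grow logarithmically with the horizon for other costs. We further obtain the convex hull of the concave single node flow set with equal capacities. Finally, for strictly concave functions and zero lower bounds, we answer the question of Lim et al. on when their tilted inequalities define facets.

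**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

## 1 Introduction

Global optimization solvers usually relax integrality and nonconvexity separately. Lim, Linderoth and Luedtke [9] showed that much can be gained by treating them together. Their tilting procedure modifies a cut for the mixed-integer linear part of a model so that it also uses the concave constraints. This paper determines, for their two applications, how tilting relates to the convex hull.

Let $\mathcal P\subseteq\mathbb R^n$ be a polyhedron. For $i\in[n]:=\{1,\dots,n\}$, let $0\le\underline u_i<u_i$, and let $f_i:[0,u_i]\to\mathbb R$ be continuous and concave with $f_i(0)=0$. We consider

$$A_i:=\{(x,z,t)\in\mathbb R\times\{0,1\}\times\mathbb R:\ \underline u_iz\le x\le u_iz,\ t\ge f_i(x)\},$$

$$\mathcal X:=\{(x,z,t):\ x\in\mathcal P,\ (x_i,z_i,t_i)\in A_i\text{ for }i\in[n]\}.\tag{1}$$

We assume $\mathcal X\neq\emptyset$ and write $\mathcal Y$ for its projection onto $(x,z)$, a mixed-integer linear set. We use two facts from [9, Sect. 1 and Proposition 1]. First, $\operatorname{conv}(\mathcal X)$ is a polyhedron. Second, $\bar A_i:=\operatorname{conv}(A_i)$ is given by $0\le z\le1$, $\underline u_iz\le x\le u_iz$ and the secant inequality

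$$t\ge f_i(\underline u_i)z+\frac{f_i(u_i)-f_i(\underline u_i)}{u_i-\underline u_i}(x-\underline u_iz).$$

The closest earlier work is [9]. Its central result is the hull of a four-dimensional set with two linear inequalities. From this it derives valid inequalities, but no hull descriptions, for single node flow and lot-sizing sets. Without concave constraints, the hull is known for uncapacitated lot-sizing [2,12] and for constant-capacity single node flow sets [10,15]. Uncapacitated lot-sizing with concave costs is a shortest path problem [14,16]. It therefore has a compact extended formulation in the manner of [5], and polynomial separation is not at issue. Our interest is in the inequalities in the original variables. The principle that combining functions before convexifying gives stronger relaxations comes from work on simultaneous convexification [1,11]. Recent studies of related sets treat separable powers without indicators [4] and one concave function of integer variables [8].

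Section 2 shows that tilting with two inequalities misses valid cuts, and Sect. 3 develops the general procedure. Sections 4 and 5 apply it to single node flow and lot-sizing sets. Section 6 measures the strength of the tilted $(\ell,S)$ inequalities, and Sect. 7 concludes. The advances over [9] are the following.

- Theorem 1 extends Theorems 1–3 of [9] to any number of linear pieces and variables.
- Theorem 2 answers the facet question of [9, Sect. 4.1] for strictly concave functions and zero lower bounds. For full-dimensional flow sets, Theorem 3 then replaces the sufficient conditions of [9, Theorem 5] by necessary and sufficient ones.
- Theorems 4 and 5 give the convex hulls for equal-capacity single node flow and for uncapacitated lot-sizing with positive demands.
- In that lot-sizing setting, with non-affine costs, Theorem 6 bounds the loss from using only the inequalities of [9]. The bound is exact in periods $2,\dots,n-1$ of every instance.

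## 2 Motivation: the limits of two-piece tilting

Suppose $\underline u_i=0$. It is convenient to subtract the secant and write

$$w_i:=t_i-\frac{f_i(u_i)}{u_i}x_i,\qquad \phi_i(x):=f_i(x)-\frac{f_i(u_i)}{u_i}x.$$

The concave constraint is then $w_i\ge\phi_i(x_i)$, and the secant inequality is $w_i\ge0$. If $f_i$ is not affine, then $\phi_i>0$ on $(0,u_i)$, and for $0<m<u_i$ we define

$$\theta_i^m:=\frac m{u_i}x_i+h_i(m)w_i,\qquad h_i(m):=\frac{m(u_i-m)}{u_i\phi_i(m)}.\tag{2}$$

This is the unique linear form that agrees with $\min\{x_i,mz_i\}$ at the points $(x,1,f_i(x))$, $x\in\{0,m,u_i\}$. Up to scaling and a linear term in $x_i$, each tilt in Theorems 4, 6 and 7 of [9] replaces $\min\{x_i,mz_i\}$ by $\theta_i^m$.

Now take demands $d_1,\dots,d_n>0$ and let $D_{i\ell}:=\sum_{j=i}^\ell d_j$, with $D_{i,i-1}:=0$. Abbreviate the inventory by $y_\ell:=\sum_{i\le\ell}x_i-D_{1\ell}$. The *uncapacitated concave lot-sizing set* $X^{\rm CLS}$ is (1) with

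$$\mathcal P=\{x:y_\ell\ge0\text{ for }\ell\in[n]\},\qquad \underline u_i=0,\qquad u_i=D_{in}.$$

The $(\ell,S)$ inequalities [2] can be written together as

$$\sum_{i\le\ell}\min\{x_i,D_{i\ell}z_i\}\ge D_{1\ell},\qquad\ell\in[n].\tag{3}$$

When no $f_i$ is affine, the tilted $(\ell,S)$ inequalities of [9] can be written together as

$$\sum_{i\le\ell}v_i(D_{i\ell})\ge D_{1\ell},\qquad\ell\in[n],\tag{4}$$

where $v_i(m):=\min\{x_i,mz_i,\theta_i^m\}$ for $0<m<u_i$, $v_i(0):=0$ and $v_i(u_i):=x_i$.

*Example:* Take $d=(2,2,6)$ and $f_i(x)=20x-x^2$, as in [9, Sect. 5]. The point $x=(6,1,3)$, $z=(1,\frac12,\frac12)$, $t=(68,17,42)$ satisfies the bounds and has $w=(8,5,0)$. The left-hand sides of (4) are $2$, $4.075$ and $10$, so every tilted $(\ell,S)$ inequality holds. However, the point violates

$$t_1+t_2-4x_2+6x_3\ge100.\tag{5}$$

In Sect. 5 we derive (5) by adding the inequalities (3) with weights and tilting afterwards. Such a sum has more than two pieces per variable.

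## 3 A mixed-integer nonlinear set with many linear pieces

### 3.1 The convex hull

We first consider one variable and drop its index. A *term* is a function $g(x,z)=\min_{j\in[k]}(a_jx+b_jz)$. After discarding pieces that are redundant on $\bar A$, we have $a_1>\dots>a_k$ and *knots* $\underline u=m_0<\dots<m_k=u$, with piece $j$ active on $[m_{j-1},m_j]$ when $z=1$. Let $p^j:=(m_j,1,f(m_j))$ and

$$\Lambda(g):=\{\lambda=(\lambda^x,\lambda^z,\lambda^t):\ \lambda^t\ge0,\ \lambda\cdot p^j\ge g(m_j,1)\text{ for }j=0,\dots,k\}.$$

This polyhedron is nonempty and pointed. Let $\mathcal V(g)$ be its set of vertices, and call a vertex with $\lambda^t>0$ a *tilt* of $g$. Each tilt solves a nonsingular $3\times3$ system given by three knots. Define

$$U_g(x,z,t):=\min_{\lambda\in\mathcal V(g)}\lambda\cdot(x,z,t).$$

**Lemma 1**

(a) *$\mathcal V(g)$ consists of the $k$ vectors $(a_j,b_j,0)$ and at most $k-1$ tilts.*

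(b) *$U_g\ge g$ on $A$.*

(c) *If an affine function $c$ satisfies $c\ge g$ on $A$, then $c\ge U_g$ on $\bar A$.*

*Proof* (a) A vertex with $\lambda^t=0$ is an affine majorant of $g(\cdot,1)$ that touches it at two knots, so it is one of the pieces. Conversely, each piece is a vertex.

A tilt is tight at three linearly independent points $p^j$, and the corresponding points $(m_j,f(m_j))$ span a nondegenerate triangle. For distinct tilts $\lambda$ and $\lambda'$, the nonzero affine function $(\lambda-\lambda')\cdot(x,1,t)$ is nonpositive on the triangle of $\lambda$ and nonnegative on that of $\lambda'$. Hence the triangles have disjoint interiors. The $k+1$ points $(m_j,f(m_j))$ lie on the boundary of their convex hull, whose angles at these points sum to $(k-1)\pi$. Each triangle uses $\pi$ of this total.

(b) Let $\lambda\in\Lambda(g)$. If $z=0$, then $x=0$ and $\lambda^tt\ge0=g(0,0)$. If $z=1$, then $\lambda\cdot(x,1,t)\ge\lambda\cdot(x,1,f(x))$. The right side is concave in $x$ and dominates $g(\cdot,1)$ at the knots, hence also between them.

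(c) Write $c=c_0(1-z)+\lambda\cdot(x,z,t)$. Evaluating at the origin gives $c_0\ge0$. Evaluating at the points $p^j$ and letting $t$ grow gives $\lambda\in\Lambda(g)$. So $\lambda$ is a convex combination of vertices plus a vector $r$ with $r^t\ge0$ and $r\cdot p^j\ge0$ for all $j$. By the argument in (b), $r\cdot(x,z,t)\ge0$ on $A$, and hence on $\bar A$. □

For terms $g_1,\dots,g_n$ and $\gamma\in\mathbb R$, define

$$ST:=\Big\{(s,x,z,t):\ s+\sum_{i\in[n]}g_i(x_i,z_i)\ge\gamma,\ (x_i,z_i,t_i)\in A_i\text{ for }i\in[n]\Big\}.$$

**Theorem 1** *The set $\operatorname{conv}(ST)$ is described by $(x_i,z_i,t_i)\in\bar A_i$, $i\in[n]$, and the inequalities*

$$s+\sum_{i\in[n]}\lambda_i\cdot(x_i,z_i,t_i)\ge\gamma,\qquad\lambda_i\in\mathcal V(g_i)\text{ for }i\in[n].\tag{6}$$

*Every inequality (6) defines a facet.*

*Proof* Validity follows from Lemma 1(b). By concavity, $\operatorname{conv}(ST)$ is generated by the unit rays of $s$ and $t$ and by the finitely many points in which $s$ is minimal and each triple is $0$ or some $p^j$. It is thus a polyhedron, and it suffices to show that the stated system implies every valid inequality.

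A valid inequality has a nonnegative coefficient on $s$. If the coefficient is zero, the inequality is valid for $\prod_i\bar A_i$. Otherwise, write it as $s+\sum_ic_i(x_i,z_i,t_i)\ge\gamma$ with each $c_i$ affine, and let $\delta_i:=\inf_{A_i}(c_i-g_i)$. Taking $s$ minimal shows that $\sum_i\delta_i\ge0$. Lemma 1(c) gives $c_i-\delta_i\ge U_{g_i}$ on $\bar A_i$. Therefore $s+\sum_ic_i\ge s+\sum_iU_{g_i}\ge\gamma$ under the stated system.

Finally, the points of $A_i$ at which $\lambda_i\cdot(x_i,z_i,t_i)=g_i$ affinely span $\mathbb R^3$. Indeed, they include the origin and either three linearly independent points $p^j$, or two such points and the $t$ direction. So (6) defines a face of dimension $3n$ in $\mathbb R^{3n+1}$. □

The case $n=1$, $k=2$ gives Theorems 1 and 2 of [9], and a change of signs gives Theorem 3 there.

*Example:* Let $[\underline u,u]=[0,3]$, $f(x)=-x^2$ and $g=\min\{3x,\,x+2z,\,4z\}$. The tilts are $(23x+5t)/6$, from the knots $0,1,3$, and $(5x+2z+t)/2$, from the knots $1,2,3$.

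When any number of pieces is allowed, tilting misses no valid inequality.

**Corollary 1** *$\operatorname{conv}(\mathcal X)$ is the set of points of $\prod_i\bar A_i$ that satisfy $\sum_iU_{g_i}\ge\gamma$ whenever the inequality $\sum_ig_i\ge\gamma$ between terms is valid for $\mathcal Y$.*

*Proof* These inequalities are valid by Lemma 1(b). Conversely, let $\sum_i\lambda_i\cdot(x_i,z_i,t_i)\ge\gamma$ be valid for $\mathcal X$, so that $\lambda_i^t\ge0$. Let $g_i(\cdot,1)$ interpolate the concave function $\lambda_i\cdot(x,1,f_i(x))$ at $\underline u_i$, at $u_i$, and at the values of $x_i$ in the extreme points of $\operatorname{conv}(\mathcal Y)$ with $z_i=1$. Then $\sum_ig_i\ge\gamma$ holds at all extreme points, and hence on $\mathcal Y$ by concavity. Since $\lambda_i\cdot(x_i,z_i,t_i)\ge g_i$ on $A_i$, Lemma 1(c) completes the proof. □

### 3.2 When two-piece tilting yields a facet

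From here on, all lower bounds $\underline u_i$ are zero. Let $\emptyset\ne F\subseteq[n]$, and let $\kappa_i>0$ and $0<m_i<u_i$ for $i\in F$. Let $L(x,z)$ be a linear function that involves no $z_i$ with $i\in F$. Suppose that

$$L(x,z)+\sum_{i\in F}\kappa_i\min\{x_i,m_iz_i\}\ge\gamma\tag{7}$$

is valid for $\mathcal Y$. The associated *base* and *tilted* inequalities are

$$L(x,z)+\sum_{i\in F}\kappa_im_iz_i\ge\gamma,\tag{8}$$

$$L(x,z)+\sum_{i\in F}\kappa_i\theta_i^{m_i}\ge\gamma.\tag{9}$$

The inequalities in Theorems 4, 6 and 7 of [9] all have the form (9). Define

$$Q:=\{(x,z)\in\mathcal Y:\ \text{(8) is tight},\ (x_i,z_i)\in\{(0,0),(m_i,1),(u_i,1)\}\text{ for }i\in F\}.$$

This set does not depend on the functions $f_i$. Let $n_1$ be the number of $i\in F$ with $z_i=1$ throughout $Q$.

**Theorem 2** *Let $f_i$ be strictly concave for $i\in F$. The face of $\operatorname{conv}(\mathcal X)$ defined by (9) is empty if $Q=\emptyset$, and otherwise has dimension $\dim Q+n-n_1$. If $\mathcal Y$ is full-dimensional, then (9) defines a facet if and only if $\dim Q=2n-1$. The "if" part requires only that $f_i$ is not affine for $i\in F$.*

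*Proof* On $A_i$ we have $\theta_i^{m_i}\ge\min\{x_i,m_iz_i\}$. By strict concavity, equality holds exactly when $t_i=f_i(x_i)$ and $(x_i,z_i)$ is one of the *states* $(0,0)$, $(0,1)$, $(m_i,1)$, $(u_i,1)$. So a point of $\mathcal X$ is tight for (9) if and only if it is tight for (7) and meets these conditions for all $i\in F$. Switching between $(0,0)$ and $(0,1)$ preserves feasibility and tightness.

The tight points that avoid the state $(0,1)$ on $F$ are those with $(x,z)\in Q$ and $t_i=f_i(x_i)$ for $i\in F$. They satisfy $t_i-\alpha_ix_i-\beta_iz_i=0$ for $i\in F$, where $\alpha_ix+\beta_i$ is the chord of $f_i$ through $m_i$ and $u_i$. Hence they form a set of dimension $\dim Q+n-|F|$.

The other tight points add the unit direction of $z_i$ for exactly $|F|-n_1$ indices. Since $f_i$ is not affine, $\beta_i>0$. So each such direction violates its own chord equation and no other, and each adds one dimension. This proves the formula.

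Now let $\mathcal Y$ be full-dimensional, so that $\dim\mathcal X=3n$. We always have $\dim Q\le2n-1$. If $\dim Q=2n-1$ and $z_i=1$ on $Q$ for some $i\in F$, then (8) is a positive multiple of $z_i\ge1$, contradicting full dimension. The criterion follows. Without strict concavity, the points above are still tight and the face is still proper, which gives the last claim. □

## 4 Application to single node flow set

Partition $[n]$ into inflows $N^+$ and outflows $N^-$, and let $\operatorname{net}(x):=\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i$. For $\mathcal P=\{x:\operatorname{net}(x)\le d\}$, denote $\mathcal Y$ and $\mathcal X$ by $X^{\rm SNFS}$ and $X^{\rm CSNFS}$. We write $u(B):=\sum_{i\in B}u_i$.

### 4.1 Facets from flow cover inequalities

Let $C^+\subseteq N^+$ and $C^-\subseteq N^-$ satisfy $\mu:=u(C^+)-u(C^-)-d>0$. Partition $N^-\setminus C^-$ into $L^-$ and $R^-$. The simple generalized flow cover inequality [13] can be written as

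$$\sum_{i\in C^+}\big(u_i-x_i-(u_i-\mu)^+(1-z_i)\big)+\sum_{i\in L^-}\min\{u_i,\mu\}z_i+\sum_{i\in R^-}x_i\ge\mu.\tag{10}$$

Let $M:=\{i\in C^+\cup L^-:u_i>\mu\}$ and $\emptyset\ne F\subseteq M$. The tilted flow cover inequality of [9, Theorem 6] is (9) with base (10), $\kappa_i=1$, $m_i=u_i-\mu$ on $F\cap C^+$ and $m_i=\mu$ on $F\cap L^-$.

Hypothesis (7) holds here. All summands in (10) are nonnegative, and replacing $m_iz_i$ by $x_i$ either makes a summand equal to $\mu$ or moves $i$ from $L^-$ to $R^-$.

**Theorem 3** *Let $X^{\rm SNFS}$ be full-dimensional, let $f_i$ be strictly concave for $i\in F$, and put $B:=(C^+\setminus F)\cup R^-$. The tilted flow cover inequality defines a facet of $\operatorname{conv}(X^{\rm CSNFS})$ if and only if*

(i) *$u_i>\mu$ for all $i\in L^-$;*

(ii) *$u_j+\mu\le\max_{i\in M}u_i$ for all $j\in C^-$; and*

(iii) *$B=\emptyset$, or $u(B)>\mu$, or $B=\{j\}$ with $u_j=\mu$.*

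*The conditions remain sufficient if the $f_i$, $i\in F$, are only assumed not to be affine.*

The proof is in the Appendix. Theorem 5 of [9] gives sufficiency when $d>0$, $C^-=\emptyset$, $F\subseteq C^+$ and $u(C^+\setminus F)>\mu$. Theorem 3 also covers tilted outflows, nonempty $C^-$ and fully tilted covers.

### 4.2 The convex hull for equal capacities

Suppose all capacities are equal, and scale them to $1$. Let $r:=d-\lfloor d\rfloor$, and put $m_i:=r$ on $N^+$ and $m_i:=1-r$ on $N^-$. For $r>0$, define

$$q_i:=\min\Big\{\frac{x_i}{m_i},\ \frac{z_i-x_i}{1-m_i},\ \frac{w_i}{\phi_i(m_i)}\Big\},$$

omitting the last entry if $f_i$ is affine. The last entry is the tilt of the minimum of the first two.

**Theorem 4** *If $u_i=1$ for all $i$, then $\operatorname{conv}(X^{\rm CSNFS})$ is described by $(x_i,z_i,t_i)\in\bar A_i$ for $i\in[n]$, by $\operatorname{net}(x)\le d$ and, when $r>0$, by*

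$$\operatorname{net}(x)\le\lfloor d\rfloor+r\sum_{i\in[n]}q_i.\tag{11}$$

*Proof* Let $r>0$. On $A_i$, concavity gives $q_i\ge\tau_i(x_i):=\min\{x_i/m_i,(1-x_i)/(1-m_i)\}$. The function $\operatorname{net}(x)-r\sum_i\tau_i(x_i)$ is convex, so its maximum over $\mathcal P\cap[0,1]^n$ is attained at a vertex. Either the vertex is integral and $\operatorname{net}(x)\le\lfloor d\rfloor$, or $\operatorname{net}(x)=d$ and its only fractional coordinate is $x_i=m_i$. In both cases the value is at most $\lfloor d\rfloor$. So (11) is valid.

Now take a point satisfying the stated system. If $\operatorname{net}(x)\le\lfloor d\rfloor$, which is always so when $r=0$, set $p=0$. Otherwise, use (11) to choose $0\le p_i\le q_i$ with $r\sum_ip_i=\operatorname{net}(x)-\lfloor d\rfloor$. Put $a_i:=x_i-rp_i$ on $N^+$ and $a_i:=1-x_i-rp_i$ on $N^-$. The first two entries of $q_i$ and the flow constraint give

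$$a,p\ge0,\qquad a_i+p_i\le1,\qquad\sum_ia_i\le\lfloor d\rfloor+|N^-|,\qquad\sum_ip_i\le1.$$

The matrix of this system is the incidence matrix of a bipartite graph. Hence $(a,p)$ is a convex combination of integral solutions $(a',p')$.

By the same formulas, each $(a',p')$ defines a flow $x'$ with $\operatorname{net}(x')\le d$. We have $x_i'=m_i$ if $p_i'=1$, and $x'_i\in\{0,1\}$ otherwise. Setting $z'_i=x'_i+(1-m_i)p'_i$ and $w'_i=\phi_i(m_i)p'_i$ gives a point of $X^{\rm CSNFS}$.

The convex combination of these points has flow $x$, indicators $x_i+(1-m_i)p_i\le z_i$, and $w$-coordinates $\phi_i(m_i)p_i\le w_i$. The hull is closed under raising $w_i$ and under raising $z_i$ up to $1$, so it contains the given point. □

Constraint (11) represents at most $3^n$ linear inequalities and can be separated in linear time. Without the last entry of $q_i$, it is a form of the known linear description [10,15].

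## 5 Application to lot-sizing

For weights $\omega\in\mathbb R^n_+$, define the terms

$$g_i^\omega(x,z):=\sum_{\ell=i}^n\omega_\ell\min\{x,D_{i\ell}z\}.$$

Adding the inequalities (3) with these weights gives $\sum_ig_i^\omega(x_i,z_i)\ge\sum_\ell\omega_\ell D_{1\ell}$. We show that these sums are the only inequalities that need to be tilted.

The proof uses nonincreasing dual prices. Monotone optimal prices for concave-cost lot-sizing are known from the study of lot-sizing games [3,7], and a dual proof of the linear hull theorem is given in [12]. We derive what we need directly.

**Theorem 5** *The set $\operatorname{conv}(X^{\rm CLS})$ is described by $(x_i,z_i,t_i)\in\bar A_i$, $i\in[n]$, and the weighted tilted inequalities*

$$\sum_{i\in[n]}\lambda_i\cdot(x_i,z_i,t_i)\ge\sum_{\ell\in[n]}\omega_\ell D_{1\ell},\qquad\omega\in\mathbb R^n_+,\ \ \lambda_i\in\mathcal V(g_i^\omega).\tag{12}$$

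*Proof* Validity follows from Lemma 1(b). Let $\sum_ic_i(x_i,z_i,t_i)$ be a linear objective bounded below on $X^{\rm CLS}$, so that its coefficients on $t$ are nonnegative. Since the hull is closed, it suffices to show that the objective has the same minimum over the stated system.

*Monotone costs.* For $\xi\in[0,u_i]$, let

$$H_i(\xi):=\min\{c_i(x,z,t):(x,z,t)\in A_i,\ x\ge\xi\}.$$

The function $\tilde c_i(x):=c_i(x,1,f_i(x))$ is concave. Hence $H_i(\xi)=\min\{\tilde c_i(\xi),\tilde c_i(u_i)\}$ for $\xi>0$, and $H_i(0)=\min\{\tilde c_i(0),\tilde c_i(u_i),0\}$. Lowering an endpoint value preserves concavity. So $K_i:=H_i-H_i(0)$ is concave and nondecreasing, with $K_i(0)=0$.

*Weights.* Let $\pi_0:=0$ and, for $\ell\in[n]$,

$$\pi_\ell:=\min_{i\le\ell}\{\pi_{i-1}+K_i(D_{i\ell})\},\qquad\sigma_\ell:=\frac{\pi_\ell-\pi_{\ell-1}}{d_\ell}.\tag{13}$$

Let $i$ attain the minimum for $\ell$. Since $\pi_j\le\pi_{i-1}+K_i(D_{ij})$ for $i-1\le j\le n$, we obtain

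$$\sigma_\ell\ge\frac{K_i(D_{i\ell})-K_i(D_{i,\ell-1})}{d_\ell}\ge0,\qquad\sigma_{\ell+1}\le\frac{K_i(D_{i,\ell+1})-K_i(D_{i\ell})}{d_{\ell+1}}\quad(\ell<n).$$

Concavity of $K_i$ now gives $\sigma_\ell\ge\sigma_{\ell+1}$. Set $\sigma_{n+1}:=0$ and $\omega_\ell:=\sigma_\ell-\sigma_{\ell+1}\ge0$.

*Lower bound.* For $i\le j\le n$,

$$g_i^\omega(D_{ij},1)=\sum_{\ell=i}^jd_\ell\sigma_\ell=\pi_j-\pi_{i-1}\le K_i(D_{ij}).$$

In particular, $\sum_\ell\omega_\ell D_{1\ell}=g_1^\omega(D_{1n},1)=\pi_n$. Both $g_i^\omega(\cdot,1)$ and $K_i$ vanish at $0$. The first is affine between consecutive points of $0,D_{ii},\dots,D_{in}$, and the second is concave. So $g_i^\omega(\cdot,1)\le K_i$ on $[0,u_i]$, and therefore $c_i-H_i(0)\ge g_i^\omega$ on $A_i$. By Lemma 1(c) and (12), every point of the stated system has

$$\sum_ic_i\ge\sum_iH_i(0)+\sum_iU_{g_i^\omega}\ge\sum_iH_i(0)+\pi_n.$$

*Attainment.* Tracing back (13) gives a plan $\xi\in\mathcal P$ with $0\le\xi_i\le u_i$ and $\sum_iK_i(\xi_i)=\pi_n$. In each period, choose a point of $A_i$ attaining $H_i(\xi_i)$. This does not decrease production, so it yields a point of $X^{\rm CLS}$ with cost $\sum_iH_i(0)+\pi_n$. □

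As in [9], the final inventory is not fixed. Adding $y_n=0$ selects a face, so the theorem covers that variant too.

*Example:* In the instance of Sect. 2, take $\omega=(4,8,6)$. Then $g_1^\omega(\cdot,1)$ has values $0,36,64,100$ at $0,2,4,10$, so $t_1$ is a tilt of it. Next, $g_2^\omega(\cdot,1)$ has values $0,28,64$ at $0,2,8$, with tilt $t_2-4x_2$. Finally, $g_3^\omega=6x_3$ on $\bar A_3$. Thus (12) gives (5).

We next show that the continuous choice of weights cannot be avoided. For $i<n$, let $\mathcal D_i:=\{D_{ii},\dots,D_{i,n-1}\}$. For $\emptyset\ne J\subseteq\mathcal D_i$, let $\phi_i^J$ be the piecewise linear interpolant of $\phi_i$ on $J\cup\{0,u_i\}$. Let $\nu^J_m\ge0$ be the decrease in its slope at $m\in J$. Comparing endpoint values and slope changes gives

$$\phi_i^J(x)=\sum_{m\in J}\nu_m^J\Big(\min\{x,m\}-\frac{mx}{u_i}\Big).\tag{14}$$

**Proposition 1** *The inequality*

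$$w_i\ge\sum_{\ell:\,D_{i\ell}\in J}\nu^J_{D_{i\ell}}\Big(x_i-y_\ell-\frac{D_{i\ell}}{u_i}x_i\Big)\tag{15}$$

*is valid for $X^{\rm CLS}$. It defines a facet if $2\le i<n$ and $J=\mathcal D_i$.*

*Proof* Validity follows from (14), from $w_i\ge\phi_i^J(x_i)$, and from $y_\ell\ge(x_i-D_{i\ell})^+$.

Let $J=\mathcal D_i$. With $t_i=f_i(x_i)$, the plan $x=d$ is tight, and so are the following modifications of it:

- for $2\le j\le i$, produce $d_j$ in period $j-1$;
- for $i<j\le n$, produce $D_{ij}$ in period $i$ and nothing in periods $i+1,\dots,j$;
- take the preceding plan with $j=n$ and also produce $d_n$ in period $n$.

In these $n$ plans, the last positive inventory occurs in periods $1,\dots,n$, respectively. Together with $x=d$, they are thus affinely independent. Each period $j\ge2$ is idle in one of them, and there $z_j$ can take either value. Each $t_j$ with $j\ne i$ can be raised. The face therefore has dimension at least $3n-2$. It is proper, and the hull has dimension at most $3n-1$ because $z_1=1$. □

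For $i=2$, this facet has coefficient vector $(\sum_{\ell=j}^{n-1}\nu^J_{D_{2\ell}},0,0)$ in each period $j\ge3$. The only member of $\mathcal V(g_j^\omega)$ of this shape is $(\sum_{\ell\ge j}\omega_\ell,0,0)$. So the facet determines $\omega_3,\dots,\omega_n$ up to scaling. As $f_2$ varies, $\nu^J$ ranges over all nonnegative vectors. Hence, for $n\ge5$, no finite list of weights serves for all concave costs.

Theorem 2 also identifies the facets among the inequalities of [9]. For $\ell<n$ and $\emptyset\neq F\subseteq S\subseteq[\ell]$, the tilted $(\ell,S)$ inequality is (9) with $\kappa_i=1$, $m_i=D_{i\ell}$ and base inequality $\sum_{i\in[\ell]\setminus S}x_i+\sum_{i\in S}D_{i\ell}z_i\ge D_{1\ell}$.

**Corollary 2** *If $f_i$ is strictly concave for $i\in F$, this inequality defines a facet of $\operatorname{conv}(X^{\rm CLS})$ if and only if $1\notin S$ or $\ell=1$.*

*Proof* The hull has dimension $3n-1$, so by Theorem 2 we must decide when $\dim Q-n_1=2n-2$.

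Let $1\notin S$. Then $n_1=0$, and on $Q$ the pair $(x_1,z_1)$ is an affine function of the other variables. Start from the states $(0,0)$ in periods $2,\dots,\ell$ and $(u_j,1)$ in periods $j>\ell$. Adjusting $x_1$, we can move any one $i\in S$ to $(D_{i\ell},1)$ or $(u_i,1)$. We can likewise move any other $i\in\{2,\dots,\ell\}$ to $(0,1)$ or $(d_i,1)$. When some $i\in S$ is at $(u_i,1)$, the periods after $\ell$ are unrestricted. Hence $\dim Q=2n-2$.

If $\ell=1$, then $Q$ contains all feasible points with $x_1=u_1$ and one with $x_1=d_1$. So $\dim Q=2n-1$ and $n_1=1$.

If $1\in S$ and $\ell\ge2$, then $Q$ satisfies $z_1=1$, $x_2=0$ and $z_i=0$ for $i\in S\setminus\{1\}$. Either $1\in F$ and $n_1=1$, or these are at least three independent equations. So $\dim Q-n_1\le2n-3$. □

## 6 Strength of the tilted $(\ell,S)$ inequalities

In this section no $f_i$ is affine, and we use the coordinates $(x,z,w)$. Let $\mathcal R$ be the relaxation defined by the sets $\bar A_i$ and (4). In the spirit of Goemans [6], we measure its strength by a scaling factor, applied here to $w$.

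Set $h_i(0)=h_i(u_i):=0$. For $i<n$ and $\emptyset\ne J\subseteq\mathcal D_i$, define

$$E_i(J):=\sum_{m\in J}\nu^J_mh_i(m)=\sum_{(a,b)}\frac{(\phi_i(b)-\phi_i(a))(h_i(b)-h_i(a))}{b-a}.\tag{16}$$

The second sum is over consecutive points $a<b$ of $J\cup\{0,u_i\}$, and the equality is summation by parts. Let $\rho_i:=\max_JE_i(J)$ and $\rho_n:=1$. A singleton $J$ gives $E_i(J)=1$, so $\rho_i\ge1$.

**Theorem 6**

(a) *If $(x,z,w)\in\mathcal R$, then $(x,z,(\rho_iw_i)_{i\in[n]})\in\operatorname{conv}(X^{\rm CLS})$.*

(b) *For each $2\le i<n$, there is $(x,z,w)\in\mathcal R$ with $w_i>0$ such that every $(x,z',w')\in\operatorname{conv}(X^{\rm CLS})$ has $w'_i\ge\rho_iw_i$.*

*Proof* (a) Fix $\omega\ge0$. By Theorem 5 and (4), it suffices to show for each $i$ that the value of $U_{g_i^\omega}$ at the scaled point is at least $\sum_{\ell\ge i}\omega_\ell v_i(D_{i\ell})$. Here $v_i$ is computed at the original point. For $i=n$, both quantities equal $\omega_nx_n$. Fix $i<n$ and drop this index.

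Let $0=m_0<\dots<m_k=u$ list $\mathcal D\cup\{0,u\}$. Let $\hat v$ and $\hat h$ be the least concave functions on $[0,u]$ that dominate $v$ and $h$ at these points. They are piecewise linear with kinks in $\mathcal D$. Each agrees with its data at $0$, at $u$ and at its own kinks. By minimality,

$$\hat v(m)\le\min\{x,mz\},\qquad\hat v(m)\le\frac{mx}u+w\hat h(m).$$

Since $\hat v(0)=0$ and $\hat v(u)=x$, the first bound puts all slopes of $\hat v$ in $[0,z]$.

Let $\alpha_j\ge0$ be the decrease in the slope of $\hat v$ at $m_j$, taking the slope to be $z$ before $0$ and zero after $u$. Then

$$\sum_j\alpha_j=z,\qquad\hat v(m)=\sum_j\alpha_j\min\{m_j,m\},\qquad\sum_j\alpha_jm_j=x.$$

Using (14) with $J=\mathcal D$ and the second bound on $\hat v$, we get

$$\sum_j\alpha_j\phi(m_j)=\sum_{m\in\mathcal D}\nu^{\mathcal D}_m\Big(\hat v(m)-\frac{mx}u\Big)\le w\sum_{m\in\mathcal D}\nu_m^{\mathcal D}\hat h(m)=w\int_0^u(\phi^{\mathcal D})'\,\hat h'.$$

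Let $J^*$ be the set of kinks of $\hat h$, which is nonempty because $h>0$ on $\mathcal D$. Integrating over each linear piece of $\hat h$ shows that the integral equals $E(J^*)\le\rho$.

Thus $(x,z,\rho w)$ is $\sum_j\alpha_j(m_j,1,\phi(m_j))$ plus a nonnegative multiple of the $t$ direction. By Lemma 1(b), every form in $\mathcal V(g^\omega)$ takes there a value of at least

$$\sum_j\alpha_jg^\omega(m_j,1)=\sum_{\ell\ge i}\omega_\ell\hat v(D_{i\ell})\ge\sum_{\ell\ge i}\omega_\ell v(D_{i\ell}).$$

(b) Set $z=(1,\dots,1)$, $x_i=u_i/2$ and $w_i=\varepsilon>0$. For small $\varepsilon$, we have $v_i(m)=m/2+\varepsilon h_i(m)$ on $\mathcal D_i\cup\{0,u_i\}$, and

$$\Delta_\ell:=v_i(D_{i\ell})-v_i(D_{i,\ell-1})\in(0,d_\ell)\qquad\text{for }\ell\ge i.$$

Set $x_j=d_j$ for $j<i-1$, $x_{i-1}=d_{i-1}+d_i-\Delta_i$, and $x_j=d_j-\Delta_j$ for $j>i$. For $j\ne i$, take $w_j$ so large that $v_j(D_{j\ell})=\min\{x_j,D_{j\ell}\}$ for all $\ell\ge j$.

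Every inequality (4) then holds with equality, so the point is in $\mathcal R$. Moreover, $x_i-y_\ell=v_i(D_{i\ell})$ for $\ell\ge i$. At this $x$, inequality (15) reads $w'_i\ge\varepsilon E_i(J)$. Maximizing over $J$ proves the claim. □

We now evaluate the factors. Write $\eta_i(m):=\ln(m/(u_i-m))$.

**Proposition 2** *Let $i<n$. If $f_i$ is quadratic, then $\rho_i=2-(d_i+d_n)/D_{in}$. In general,*

$$\rho_i\le1+\sum_{\ell=i}^{n-2}\tanh\frac{\eta_i(D_{i,\ell+1})-\eta_i(D_{i\ell})}4\le\min\Big\{n-i,\ 1+\frac12\ln\frac{D_{in}}{\sqrt{d_id_n}}\Big\}.\tag{17}$$

*The first inequality is an equality for $\phi_i(x)=\sqrt{x(u_i-x)}$.*

*Proof* We drop the index $i$. For a quadratic, $h$ is constant on $(0,u)$, so only the two end intervals contribute to (16). This gives $E(J)=1+(\max J-\min J)/u$, and the first claim follows.

In general, let $\psi(m):=\sqrt{m(u-m)/u}$, so that $\phi h=\psi^2$. By the arithmetic–geometric mean inequality,

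$$(\phi(b)-\phi(a))(h(b)-h(a))\le(\psi(b)-\psi(a))^2,$$

with equality if $\phi$ is a multiple of $\psi$. Substitute $a=u\sin^2\alpha$ and $b=u\sin^2\beta$, with $0\le\alpha<\beta\le\pi/2$. Then

$$\frac{(\psi(b)-\psi(a))^2}{b-a}=\frac{\sin(\beta-\alpha)}{\sin(\beta+\alpha)}-\frac{b-a}u.$$

The ratio of sines is $1$ on the two end intervals and $\tanh((\eta(b)-\eta(a))/4)$ on the others. The terms $(b-a)/u$ sum to $1$. Hence $E(J)$ is at most $1$ plus the sum of these hyperbolic tangents. Since $\tanh$ is subadditive on $\mathbb R_+$, this bound is largest for $J=\mathcal D$. This proves the first inequality and its equality case. The second follows from $\tanh s\le\min\{1,s\}$ and telescoping. □

Take equal demands and $\phi_i(x)=\sqrt{x(u_i-x)}$. The arguments of $\tanh$ in (17) sum to $\frac12\ln(n-i)$, and their cubes have bounded sum. Since $\tanh s\ge s-s^3/3$ for $s\geq 0$, we get $\rho_i=\frac12\ln(n-i)+O(1)$. So no constant factor works for all concave costs.

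**Corollary 3** *Consider a linear objective with nonnegative coefficients on $t$. Let $\zeta_0$ be its minimum subject to the sets $\bar A_i$ and (3). Let $\zeta_{\mathcal R}$ and $\zeta^*$ be its minima over $\mathcal R$ and $X^{\rm CLS}$. Then, with $\rho:=\max_i\rho_i$,*

$$\zeta_{\mathcal R}-\zeta_0\ge(\zeta^*-\zeta_0)/\rho.$$

*Proof* Write the objective as $L(x,z)+c\cdot w$ with $c\ge0$, and let $(x,z,w)$ be optimal over $\mathcal R$. The point $(x,z,0)$ shows that $L(x,z)\ge\zeta_0$. By Theorem 6(a),

$$\zeta^*-\zeta_0\le L(x,z)-\zeta_0+\rho\,c\cdot w\le\rho(\zeta_{\mathcal R}-\zeta_0).\qquad\square$$

For quadratic costs, the tilted $(\ell,S)$ inequalities therefore always close at least half of the gap left by the $(\ell,S)$ inequalities. This is consistent with the uncapacitated experiments in [9, Table 3].

## 7 Conclusion

Tilting extends from two linear pieces to any number. Two pieces give the convex hull for single node flow with equal capacities. For uncapacitated lot-sizing they do not, and the hull is obtained by adding $(\ell,S)$ inequalities before tilting. We have not tested the weighted inequalities computationally. A combinatorial method for choosing the weights, without solving a linear program, would be a useful next step.

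## Appendix: Proof of Theorem 3

By Theorem 2, it suffices to show that $\dim Q=2n-1$ if and only if (i)–(iii) hold. Let $b_i\ge0$ denote the summand of arc $i$ in (10). Put $\xi_i:=u_i-x_i$ on $C^+$ and $\xi_i:=x_i$ on $L^-\cup R^-$. The flow constraint becomes

$$\sum_{i\in C^+\cup L^-\cup R^-}\xi_i-\mu\ \ge\sum_{j\in N^+\setminus C^+}x_j+\sum_{j\in C^-}(u_j-x_j).\tag{18}$$

**Lemma 2** *If one of (i)–(iii) fails, then $\dim Q\le2n-2$.*

*Proof* Call $i\in M$ *switched* if $i\in C^+$ and $z_i=0$, or if $i\in L^-$ and $z_i=1$. A switched arc has $b_i=\mu$. Every other arc in $C^+\cup L^-\cup R^-$ has $b_i\ge\xi_i\ge0$.

Consider a point of $Q$. If an arc $i$ is switched, then all other $b_j$ and $\xi_j$ vanish, and the left side of (18) is at most $u_i-\mu$. If no arc is switched, then $\mu=\sum_jb_j\ge\sum_j\xi_j\ge\mu$, and the left side of (18) is zero. In both cases, $b_j=\xi_j$ for each arc of $C^+\cup L^-\cup R^-$ that is not switched.

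If (i) fails for $j$, it follows that $x_j=u_jz_j$ on $Q$. If (ii) fails for $j$, then (18) forces $x_j>0$, so $z_j=1$ on $Q$.

Suppose (i) holds and (iii) fails. Then $B\ne\emptyset$ and $u(B)\le\mu$, so $B\cap M=\emptyset$. On $Q$, every summand of an arc outside $B$ is $0$ or $\mu$, and hence $\sum_{j\in B}\xi_j\in\{0,\mu\}$. If $u(B)<\mu$, then $\xi_j=0$ for all $j\in B$. If $u(B)=\mu$, then $|B|\ge2$ and the ratios $\xi_j/u_j$, $j\in B$, coincide.

In each case, $Q$ satisfies a nontrivial equation that involves no arc of $F$. This equation is independent of equality in (10). □

**Lemma 3** *If (i)–(iii) hold, then $\dim Q=2n-1$.*

*Proof* Let $p^\circ$ have state $(u_i,1)$ on $C^+\cup C^-$ and $(0,0)$ elsewhere. All $b_i$ vanish at $p^\circ$. Take any equation satisfied by $Q$. After subtracting a multiple of $\sum_ib_i=\mu$, we can write it as $\sum_ie_i(x_i,z_i)=0$, where each $e_i$ is affine and vanishes at $p_i^\circ$. We show that every $e_i$ is identically zero.

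First let $i\in M$. Change only arc $i$ of $p^\circ$: to $(u_i-\mu,1)$ or $(0,0)$ if $i\in C^+$, and to $(\mu,1)$ or $(u_i,1)$ if $i\in L^-$. By (18), the resulting points are in $Q$. So $e_i$ has three affinely independent zeros and vanishes. By (i), this covers all of $L^-$.

Next, choose $i^*\in M$ of largest capacity, and take the point above with $\xi_{i^*}=u_{i^*}$. It has slack $u_{i^*}-\mu>0$ in (18). Any one of the following further changes stays in $Q$:

- move $j\in N^+\setminus C^+$ to $(0,1)$ or to $(\varepsilon,1)$, for small $\varepsilon>0$;
- move $j\in C^-$ to $(0,1)$ or $(0,0)$, which (ii) permits;
- move $j\in R^-$ to $(0,1)$.

Thus $e_j\equiv0$ in the first two cases, and $e_j$ is a multiple of $x_j$ in the third.

Only arcs of $B$ remain, so assume $B\ne\emptyset$. For $j\in B$, we can write $e_j(x_j,1)=c_j\xi_j$. Starting from $p^\circ$, set $z_j=1$ on $B$ and choose any $0\le\xi_j\le u_j$ with $\sum_{j\in B}\xi_j=\mu$. This gives a point of $Q$.

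If $|B|=1$, this yields $c_j=0$. Otherwise $u(B)>\mu$ by (iii), and the choice $\xi_j=\mu u_j/u(B)$ lies strictly within the bounds. Perturbing it shows that the $c_j$ are all equal, and hence zero. This settles $R^-$.

Finally, let $j\in C^+\setminus M$. Since $u_j\le\mu\le u(B)$, one of these points has $\xi_j=u_j$, that is, $x_j=0$. Setting $z_j=0$ keeps it in $Q$. So $e_j(0,0)=0$, and $e_j\equiv0$. □

Lemmas 2 and 3 prove Theorem 3.
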